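\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm,mathrsfs}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\title{\small\bf HEAVY TRAFFIC LIMITS OF GATED PROCESSOR SHARING\\
QUEUES IN SERIES: PHASE LOCKING AND JUMPS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an initially empty line of gated processor sharing queues in heavy
traffic, with renewal arrivals, atom-free service distributions, and finite
variances. We determine exactly when the total workload vector has a
continuous limit under diffusion scaling. It converges to a reflected Brownian
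motion unless there are three consecutive stations of which the first has
non-exponential service and the second has service that is not new worse than
used in expectation. In that case no subsequence has a continuous limit. When
the first service distribution has a smooth, strictly increasing hazard rate,
we show that the batches of the first two stations lock at a rational
frequency ratio, and we prove an averaging principle over the locked orbits.
Under the same condition we identify the non-Brownian limit for three
stations. It is a Markov process with jumps, which occur only when a lock
breaks.
\end{abstract}

\section{Introduction}

Consider $d$ single-server queues in series, each operating under gated
processor sharing. A server divides its effort equally among the jobs of one
batch, and each job moves to the next station as soon as it is complete. Jobs
that arrive in the meantime wait behind a gate and together form the next
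batch.

Single queues of this kind, with a bound on the batch size, were studied by
Rege and Sengupta \cite{RS} and by Avi-Itzhak and Halfin \cite{AH}. Gromoll
and Kochalski \cite{GK} removed the bound and obtained the critical fluid
limit. It does not settle at an invariant state, but runs through a periodic
orbit whose period is the workload. The usual route from fluid to diffusion
limits \cite{Bramson,Williams,Gromoll} rests on convergence to invariant
states, so they asked what should replace it. They proposed a diffusion on the
set of orbits, together with an averaging principle within orbits.

For one queue the orbit is determined by the workload, and the workload does
not depend on the service policy. The oscillation therefore has no influence
on the diffusion. A network puts the proposal to a harder test, because the
oscillating output of one station drives the next. Under the
First-In-First-Out (FIFO) policy, the workload of a line always converges to a
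reflected Brownian motion \cite{IW,Reiman}. The goal of this article is to
decide when the same is true under gated processor sharing, and to find out
what happens when it is not.

The closest earlier work concerns polling systems. Coffman, Puhalskii, and
Reiman \cite{CPR} proved a heavy traffic averaging principle for one server
polling two queues. Reiman and Wein \cite{RW} conjectured that the same
separation of time scales holds for polling stations in tandem. Jennings
\cite{Jennings} treated two stations in series, the first of which polls two
job types, and proved that the total workload converges to a Brownian motion
reflected in a wedge. The case $d=2$ of our first theorem is the analog of his
result.

A new effect appears at the third station. Suppose that the line starts empty,
that the service distributions have no atoms, and that all variances are
finite. Theorem \ref{t.dichotomy} gives, for every $d$, a necessary and
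sufficient condition on the service distributions for a Brownian limit. When
the condition fails there is no continuous limit at all. For example, if
$d\ge3$ and all stations have the same service distribution, there is a
Brownian limit if and only if that distribution is new worse than used in
expectation (NWUE). So there is one for hyperexponential service, and none for
Erlang or uniform service.

Theorems \ref{t.jumps} and \ref{t.locking} explain the failure when the first
service distribution has a smooth, strictly increasing hazard rate. The phases
of station 1 at which station 2 opens its gate follow a circle map, whose
parameter diffuses slowly. At almost every time this map has an attracting
periodic orbit, so that station 2 serves $q$ batches for every $p$ batches of
station 1. For these two stations the picture proposed in \cite{GK} is
correct. But as the parameter moves, the orbit can disappear. Station 2 then
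produces a batch longer than any in the locked pattern, and station 3 may be
starved for a time comparable to the whole workload. For $d=3$ we obtain the
limit explicitly, and these starvations are its jumps.

Failures of the Brownian approximation, and discontinuous limits under finite
variances, are known for networks with several job classes and feedback
\cite{DW,HW}. Here there is one class and no feedback. Locking for almost
every parameter is known for circle maps with a break \cite{KV} or with
critical points \cite{Swiatek}. Our maps may have a zero or infinite
derivative on one side of a break, so we prove the version we need directly
from convexity.

\subsection{Notation}

Let $\mathcal{M}_1$ be the finite Borel measures on $[0,\infty)$ with finite
first moment, under the topology of weak convergence together with convergence
of first moments. Write $\langle g,\zeta\rangle=\int g\,d\zeta$. As in
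\cite{GK}, $\zeta(\cdot+_0x)$ is the restriction of $\zeta$ to $(x,\infty)$,
moved left by $x$. Convergence in distribution is denoted by $\Rightarrow$.
Paths converge uniformly on compact intervals, unless Skorohod's $M_1$
topology is specified; see \cite{Whitt}. The $n$th iterate of a map $f$ is
$f^n$.

\section{Model and main results}

We first define the stochastic model, then describe the fluid dynamics of its
first two stations, and then state the limit theorems.

\subsection{Stochastic model}\label{s.model}

Jobs enter station 1 according to a renewal process $E(\cdot)$ with positive
interarrival times of mean one and variance $\varsigma_0^2<\infty$. They visit
stations $1,\ldots,d$ in order. The $i$th job to reach station $j$ has service
time $v_{j,i}$ there. The service times are independent of each other and of
$E(\cdot)$. Those at station $j$ have a distribution $\nu_j$ with no atoms,
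mean one, and variance $\varsigma_j^2\in(0,\infty)$. Server $j$ works at speed
$c_j$. The system is empty at time zero.

Whenever a station has jobs but no active batch, all of its jobs become the
active batch. They are served by processor sharing until the last of them has
left. For station $j$ at time $t$, let $W_j(t)$ be the workload, $Z_j(t)$ the
queue length, $D_j(t)$ the number of departures so far, and $Y_j(t)$ the
cumulative idle time multiplied by $c_j$. The state descriptor of \cite{GK} is
the pair $(\sigma_j(t),\mu_j(t))\in\mathcal{M}_1^2$. These measures have a
unit atom at the residual service time of each active job and each waiting
job, respectively.

Let $B_j(t)$ be the total duration of the batch active at time $t$, and
$\theta_j(t)\in[0,1)$ the fraction of that duration that has elapsed. Both are
zero if the server is idle. The \emph{phase} $\Theta_j(t)$ is $\theta_j(t)$
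plus the number of completed batches. It is continuous, with slope $1/B_j$
while the server is busy.

Our main performance process is $X=(X_1,\ldots,X_d)$, where
\[ X_1=W_1,\qquad X_j=W_j+Z_{j-1}-W_{j-1},\quad j\ge2. \]
The partial sum $X_1+\cdots+X_j=W_j+Z_1+\cdots+Z_{j-1}$ is the total workload
for server $j$, with each upstream job counted at its mean. So $X$ is the
total workload vector in different linear coordinates.

\subsection{Fluid model}\label{s.fluid}

Let $G_j$ be the distribution function of $\nu_j$, and let
$F_j(x)=\int(v\wedge x)\,\nu_j(dv)$. Define $H_j=G_j\circ F_j^{-1}$ on
$[0,1)$, and extend it by $H_j(x+1)=H_j(x)+1$ to a continuous nondecreasing
function on $\mathbb{R}$. In the fluid model of \cite{GK}, a batch has
released the fraction $H_j(\theta)$ of its jobs after the fraction $\theta$ of
its duration. A FIFO server would have released the fraction $\theta$. The
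\emph{lag function} and its maximum are
\[ \ell_j(x)=x-H_j(x),\qquad
\kappa_j=\max\ell_j=\sup_{x\ge0}\,(F_j(x)-G_j(x))\in[0,1]. \]
The function $\ell_j$ has period one and vanishes on $\mathbb{Z}$. It vanishes
identically if and only if $\nu_j$ is exponential. Also, $\kappa_j=0$ if and
only if the mean residual life $\mathbb{E}[v_{j,1}-x\mid v_{j,1}>x]$ is never
less than one. This is the NWUE property.

The rest of this subsection uses the following condition.
\begin{itemize}
\item[(H)] The support of $\nu_1$ is an interval containing zero. On its
interior, $G_1$ is twice continuously differentiable and the hazard rate
$G_1'/(1-G_1)$ is strictly increasing.
\end{itemize}
Examples are the gamma and Weibull distributions with shape greater than one,
and the uniform distribution on $[0,2]$. Since $H_1'$ is the hazard rate
composed with $F_1^{-1}$, condition (H) makes $H_1$ strictly increasing,
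strictly convex on $[0,1]$, and twice continuously differentiable on $(0,1)$.
In particular $\ell_1>0$ off $\mathbb{Z}$.

In a critical fluid model whose first two servers are busy, $(X_1,X_2)$ is a
constant $w=(w_1,w_2)$. At phase $x$ of station 1, the workload at station 2
is $w_2-w_1\ell_1(x)$. So if station 2 opens its gate at phase $x$, it does so
next at phase
\[ f_\omega(x)=x+\omega-\ell_1(x)=\omega+H_1(x),\qquad\omega=w_2/w_1. \]
This is the lift of a circle homeomorphism. Let
$\varrho(\omega)=\lim_nf_\omega^n(x)/n$ be its rotation number. Fractions
$p/q$ are always in lowest terms, and periodic orbits of the circle map are
regarded as subsets of $\mathbb{R}$ invariant under integer translation.

\begin{prop}\label{p.circle}
Assume {\rm(H)}.
\begin{itemize}
\item[\rm(a)] For each rational $p/q>0$, the set $\varrho^{-1}(p/q)$ is an
interval $[a,b]$ with $\kappa_1<a<b$, called a locking interval. The union
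$\cO$ of the interiors of the locking intervals has full Lebesgue measure in
$[\kappa_1,\infty)$.
\item[\rm(b)] For $\omega\in(a,b)$ there are exactly two periodic orbits,
$\cA(\omega)$ and $\cR(\omega)$. They avoid $\mathbb{Z}$ and vary continuously
with $\omega$. The derivative of $f_\omega^q$ is less than one on
$\cA(\omega)$ and greater than one on $\cR(\omega)$. Every point outside
$\cR(\omega)$ is attracted to $\cA(\omega)$.
\item[\rm(c)] The function $m(\omega)=\min_{\cA(\omega)}\ell_1$ is positive
and continuous on $(a,b)$, with $m(a+)=0$ and
$\liminf_{\omega\uparrow b}m(\omega)>0$.
\end{itemize}
\end{prop}

Set $m=0$ outside $\cO$. For $w_1\ge0$ and $w_2\ge\kappa_1w_1$, define
\[ \Lambda(w_1,w_2)=w_2-w_1\,m(w_2/w_1),\qquad\Lambda(0,w_2)=w_2. \]
If $w_2/w_1\in\cO$, this is the duration of the longest batch of station 2
along the attracting orbit. The function $\Lambda$ is nonnegative, homogeneous
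of degree one, and upper semicontinuous. It is discontinuous wherever
$w_2/w_1$ is the right endpoint of a locking interval.

The attracting orbit determines a periodic fluid path. Let
$\omega=w_2/w_1\in\cO$ with $\varrho(\omega)=p/q$. Choose $y_0\in\cA(\omega)$
and put $y_k=f_\omega^k(y_0)$, $k\in\mathbb{Z}$. For $x\in[y_k,y_{k+1})$, let
\begin{align*}
(B_1,\theta_1,W_1)&=(w_1,\;x-\lfloor x\rfloor,\;w_1),\\
(B_2,\theta_2,W_2)&=\Bigl(w_1(y_{k+1}-y_k),\;\frac{x-y_k}{y_{k+1}-y_k},\;
w_2-w_1\ell_1(x)\Bigr),
\end{align*}
and define $\Phi_w(x)=(\sigma_1,\mu_1,\sigma_2,\mu_2)$ by
\begin{equation}\label{e.state}
\sigma_j=B_j\,\nu_j\bigl(\cdot+_0F_j^{-1}(\theta_j)\bigr),\qquad
\mu_j=\bigl(W_j-(1-\theta_j)B_j\bigr)\nu_j.
\end{equation}
The path $\Phi_w$ has period $p$, and a different choice of $y_0$ shifts it by
an integer. Let $\pi_w$ be the distribution of $\Phi_w(x)$ when $x$ is uniform
on $[0,p)$.

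\subsection{Sequence of models and main results}

Take a sequence of models indexed by $r\to\infty$. The distributions in
Section \ref{s.model} are fixed, and the speeds are
\[ c_j^r=1+\gamma_j/r,\qquad\gamma_1,\ldots,\gamma_d\in\mathbb{R}. \]

\textbf{Diffusion scaling.} For any real or measure valued process $U^r$,
write $\hat U^r(t)=r^{-1}U^r(r^2t)$. Let $\beta_0,\ldots,\beta_d$ be
independent standard Brownian motions, let $\gamma_0=0$, and set
\[ \xi_j^*(t)=\varsigma_{j-1}\beta_{j-1}(t)-\varsigma_j\beta_j(t)
+(\gamma_{j-1}-\gamma_j)t,\qquad j=1,\ldots,d. \]
The Brownian motion $\xi^*$ has nondegenerate covariance. All of our limits
have the form
\begin{equation}\label{e.limit}
X_j^*=\xi_j^*-Y_{j-1}^*+Y_j^*,\qquad
Y_j^*(t)=\sup_{s\le t}\bigl(\lambda_{j-1}+Y_{j-1}^*-\xi_j^*\bigr)(s),
\end{equation}
where $Y_0^*=\lambda_0=0$ and $\lambda_j$ is a function of
$X_1^*,\ldots,X_j^*$. In words, $X_j^*$ is reflected upward from the moving
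barrier $\lambda_{j-1}$.

Call an index $j\in\{1,\ldots,d-2\}$ \emph{resonant} if $\nu_j$ is not
exponential and $\nu_{j+1}$ is not NWUE. The first theorem does not use (H).

\begin{thm}\label{t.dichotomy}
{\rm(i)} If no index is resonant, then
$(\hat X^r,\hat Y^r)\Rightarrow(X^*,Y^*)$, given by \eqref{e.limit} with
$\lambda_j=\kappa_jX_j^*$. Thus $X^*$ is a reflected Brownian motion in the
cone $\{w:w_1\ge0,\ w_{j+1}\ge\kappa_jw_j\text{ for }j<d\}$.

{\rm(ii)} If $j$ is resonant, then for some $c>0$,
\[ \liminf_{r\to\infty}P\Bigl(\sup_{t\le4}\bigl(\hat Y^r_{j+2}(t+5/r)
-\hat Y^r_{j+2}(t)\bigr)\ge c\Bigr)>0, \]
and no subsequence of $\{\hat X^r\}$ converges in distribution to a continuous
process.
\end{thm}

Part (i) always applies to the first two stations. We keep the notation
$(X_1^*,X_2^*)$ for their limit, and write $\omega(t)=X_2^*(t)/X_1^*(t)$ when
$X_1^*(t)>0$. Call $t$ a \emph{locked time} if $X_1^*(t)>0$ and
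$\omega(t)\in\cO$.

\begin{thm}\label{t.jumps}
Let $d=3$, assume {\rm(H)}, and suppose that $\nu_2$ is not NWUE. Then
$(\hat X^r,\hat Y^r)\Rightarrow(X^*,Y^*)$, with the $M_1$ topology for the
coordinates of station 3, where the limit is given by \eqref{e.limit} with
\[ \lambda_1=\kappa_1X_1^*,\qquad\lambda_2=\kappa_2\,\Lambda(X_1^*,X_2^*). \]
The process $X^*$ is strong Markov. Almost surely, $X_3^*$ has infinitely many
jumps in every interval $(0,\eps)$. Each jump is upward and occurs at a time
when $\omega(t)$ is the right endpoint of a locking interval.
\end{thm}

\begin{thm}\label{t.locking}
Let $d\ge2$ and assume {\rm(H)}. Each $t>0$ is almost surely a locked time,
and the following limits hold jointly with
$(\hat X_1^r,\hat X_2^r)\Rightarrow(X_1^*,X_2^*)$.

{\rm(i)} Fix $t>0$, and let $u_r/r\to\infty$ and $u_r/r^2\to0$. If $C_j^r$ is
the number of batches started by station $j$ during $[r^2t,r^2t+u_r]$, then
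$C_1^r/C_2^r\Rightarrow\varrho(\omega(t))$. The limit is almost surely
rational, and takes each positive rational value with positive probability.

{\rm(ii)} For bounded continuous $g:\mathcal{M}_1^4\to\mathbb{R}$, as
processes in $t$,
\[ \int_0^tg\bigl(\hat\sigma_1^r(s),\hat\mu_1^r(s),\hat\sigma_2^r(s),
\hat\mu_2^r(s)\bigr)\,ds\;\Rightarrow\;
\int_0^t\bigl\langle g,\pi_{(X_1^*(s),X_2^*(s))}\bigr\rangle\,ds. \]
\end{thm}

For example, let all service times be uniform on $[0,2]$. Then
$H_j(x)=1-\sqrt{1-x}$ on $[0,1]$ and $\kappa_j=1/4$. One-to-one locking holds
for $1<\omega<5/4$, and there the barrier for $X_3^*$ is $X_1^*/4$. At the
instant $\omega$ reaches $5/4$, the barrier rises to $5X_1^*/16$.

We do not identify the limit for resonant lines other than those in Theorem
\ref{t.jumps}. After some preliminaries, Theorem \ref{t.dichotomy} is proved
in Section \ref{s.dichotomy} and Proposition \ref{p.circle} in Section
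\ref{s.orbits}. Section \ref{s.collapse} shows that the stochastic model
follows the attracting orbit, and Section \ref{s.convergence} deduces the
other two theorems.

\section{Preliminary observations}\label{s.prelim}

This section compares each station with a FIFO server that has done the same
amount of work. From now on we usually omit the superscript $r$.

Let $V_j(n)=v_{j,1}+\cdots+v_{j,n}$ and $S_j(t)=\max\{n:V_j(n)\le t\}$. The
work done by server $j$ is $T_j(t)=c_jt-Y_j(t)$. Put $S_0=D_0=E$, $c_0=1$,
$Y_0=L_0=0$, and $T_0(t)=t$. For $j\ge1$ define
\begin{gather*}
N_j=D_{j-1}-S_j(T_j),\qquad L_j=S_j(T_j)-D_j,\\
\xi_j(t)=\bigl(S_{j-1}(T_{j-1})-T_{j-1}\bigr)(t)-\bigl(S_j(T_j)-T_j\bigr)(t)
+(c_{j-1}-c_j)t.
\end{gather*}
Here $N_j$ is the queue length that the FIFO server would have, $L_j$ is the
lag of the actual departures, and $Z_j=N_j+L_j$.

\begin{lem}\label{l.reflection}
For all $j$ and $t$, we have $|L_j(t)|\le\sup_{s\le t}N_j(s)$ and
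\begin{equation}\label{e.reflection}
N_j=\xi_j-Y_{j-1}-L_{j-1}+Y_j,\qquad
Y_j(t)=\sup_{s\le t}(L_{j-1}+Y_{j-1}-\xi_j)(s).
\end{equation}
There is a constant $C$, depending only on $d$, such that
\begin{equation}\label{e.apriori}
\sup_{s\le t}(Y_j+N_j+|L_j|)(s)\le C\max_{i\le j}\sup_{s\le t}|\xi_i(s)|.
\end{equation}
Moreover $\hat\xi\Rightarrow\xi^*$.
\end{lem}

\textbf{Proof.} If the server is idle, $L_j(t)=0$. Otherwise the active batch
consists of jobs $n+1,\ldots,n+k$, where $k$ is the value of $N_j$ at its
start. Both $S_j(T_j(t))$ and $D_j(t)$ lie in $[n,n+k]$, so $|L_j(t)|\le k$.
The first identity in \eqref{e.reflection} follows from the definitions. Since
$N_j\ge0$ and $Y_j$ increases only when $N_j=0$, the second is the solution of
the one-dimensional Skorohod problem. Induction on $j$ gives
\eqref{e.apriori}.

For large $r$ we have $T_j(t)\le2t$. So $\hat\xi$ is stochastically bounded on
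compact intervals, by the functional central limit theorem for renewal
processes. Then \eqref{e.apriori} gives $r^{-2}T_j(r^2t)\Rightarrow t$, and
the random time change theorem gives $\hat\xi\Rightarrow\xi^*$.\done

\begin{lem}\label{l.lln}
For each $j$ and $M<\infty$, the quantities
\[ \frac1r\Bigl|\sum_{i=n+1}^{n+k}1_{\{v_{j,i}\le x\}}-kG_j(x)\Bigr|,\qquad
\frac1r\Bigl|\sum_{i=n+1}^{n+k}(v_{j,i}\wedge x)-kF_j(x)\Bigr| \]
converge to zero in probability, uniformly over $n\le Mr^2$, $k\le Mr$, and
$x\in[0,\infty]$.
\end{lem}

\textbf{Proof.} For fixed $x$, each quantity is an increment of a diffusion
scaled centered random walk over a time at most $M/r$. The steps have finite
variance, so Donsker's theorem gives uniformity in $n$ and $k$. The sums are
monotone in $x$, and $G_j$ and $F_j$ are continuous on $[0,\infty]$.
Approximation on a finite grid gives uniformity in $x$.\done

Below, $o(r)$ is a term whose supremum over times $t\le r^2T$, divided by $r$,
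tends to zero in probability for each $T$.

\begin{lem}\label{l.batch}
We have
\begin{gather*}
W_j=N_j+o(r),\qquad L_j=B_j\,\ell_j(\Theta_j)+o(r),\\
X_j=N_j+L_{j-1}+o(r)=\xi_j-Y_{j-1}+Y_j+o(r).
\end{gather*}
Suppose that the batch active at time $t$ started at $\tau$, and that each of
its unfinished jobs has received service $x$. Then its size $k=N_j(\tau)$
satisfies
\begin{equation}\label{e.size}
k=B_j(t)+o(r),\qquad kF_j(x)=k\theta_j(t)+o(r).
\end{equation}
\end{lem}

\textbf{Proof.} By Lemma \ref{l.reflection}, $N_j$ and the batch sizes are
stochastically of order $r$, and job indices are of order $r^2$. So Lemma
\ref{l.lln} applies. Taking $x=\infty$ there shows that single service times
are $o(r)$, that $W_j=V_j(D_{j-1})-T_j=N_j+o(r)$, and that a batch of jobs
$n+1,\ldots,n+k$ has $c_jB_j=V_j(n+k)-V_j(n)=k+o(r)$. The work done on this
batch is
\[ c_jB_j\theta_j=T_j-V_j(n)=\sum_{i=n+1}^{n+k}(v_{j,i}\wedge x)
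=kF_j(x)+o(r), \]
which proves \eqref{e.size}. Likewise $S_j(T_j)-n=kF_j(x)+o(r)$ and
$D_j-n=kG_j(x)+o(r)$. Hence $L_j=k\ell_j(F_j(x))+o(r)$, and the formula for
$L_j$ follows from \eqref{e.size} and uniform continuity of $\ell_j$. The
formulas for $X_j$ follow from $Z_{j-1}=N_{j-1}+L_{j-1}$ and
\eqref{e.reflection}.\done

\textbf{Pathwise setting.} When proving convergence, we use the extended
Skorohod representation \cite[Chapter 6]{Kallenberg} to place all models on
one probability space, with $\hat\xi\to\xi^*$ almost surely. It then suffices
to show that every subsequence has a further subsequence along which the
desired convergence holds almost surely. So we may assume that the errors in
Lemmas \ref{l.lln} and \ref{l.batch} vanish almost surely. Given countably
many sequences of events whose probabilities tend to zero, we may also assume
that each occurs for only finitely many $r$. On the diffusion time scale,
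batches then last $O(1/r)$, uniformly on compact intervals.

The scaled lags oscillate rapidly, but only their peaks matter in
\eqref{e.reflection}. Say that functions $g^r$ have \emph{envelope} $\lambda$,
a locally bounded upper semicontinuous function, if for every $t\ge0$,
\begin{itemize}
\item[(E1)] $\limsup_rg^r(t^r)\le\lambda(t)$ whenever $t^r\to t$, and
\item[(E2)] $\liminf_r\sup_Ug^r\ge\lambda(t)$ for every neighborhood $U$ of
$t$ in $[0,\infty)$.
\end{itemize}

\begin{lem}\label{l.envelope}
In the pathwise setting, suppose that $\hat Y_j\to Y_j^*$ with $Y_j^*$
continuous, and that $\kappa_j\hat B_j$ has envelope $\lambda_j$ with
$\lambda_j(0)=0$. Define $Y_{j+1}^*$ by \eqref{e.limit}. Then $Y_{j+1}^*$ is
right-continuous, and $\hat Y_{j+1}(t)\to Y_{j+1}^*(t)$ at $t=0$ and at every
continuity point of $Y_{j+1}^*$.
\end{lem}

\textbf{Proof.} By Lemma \ref{l.batch},
$\hat L_j\le\kappa_j\hat B_j+o(1)$, with equality at some moment of every
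batch. At idle times $\hat L_j=\hat B_j=0$. Since batches last $O(1/r)$, the
functions $\hat L_j$ also have envelope $\lambda_j$. For $t>0$,
\eqref{e.reflection} and (E1) give $\limsup_r\hat Y_{j+1}(t)\le Y_{j+1}^*(t)$
by compactness. Applying (E2) at each $s<t$ gives
$\liminf_r\hat Y_{j+1}(t)\ge Y_{j+1}^*(t-)$. Both functions vanish at zero,
and the running supremum of an upper semicontinuous function is
right-continuous.\done

\section{Brownian limits and their failure}\label{s.dichotomy}

\subsection{No resonant index}\label{s.brownian}

We prove Theorem \ref{t.dichotomy}(i) by induction in the pathwise setting.
Convergence of $(\hat X_1,\hat Y_1)$ follows from \eqref{e.reflection} and
Lemma \ref{l.batch}. Suppose that $(\hat X_j,\hat Y_j)\to(X_j^*,Y_j^*)$ for
some $j<d$. We claim that $\kappa_j\hat B_j\to\kappa_jX_j^*$.

This is trivial if $\kappa_j=0$. Otherwise either $j=1$ or $\nu_{j-1}$ is
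exponential. In both cases $\hat L_{j-1}\to0$, and so $\hat N_j\to X_j^*$. At
idle times $\hat B_j=\hat N_j=0$. At other times, \eqref{e.size} shows that
$\hat B_j$ is within $o(1)$ of the value of $\hat N_j$ at the start of the
batch. The claim follows because $X_j^*$ is continuous.

Lemma \ref{l.envelope} now gives $\hat Y_{j+1}\to Y_{j+1}^*$ pointwise. The
functions are monotone and the limit is continuous, so the convergence is
uniform on compact intervals. Lemma \ref{l.batch} gives
$\hat X_{j+1}\to X_{j+1}^*$.\done

\subsection{A resonant index}

To prove Theorem \ref{t.dichotomy}(ii), we steer the system along a path on
which station $j+1$ first locks to station $j$ and then comes loose. Write
$H=H_j$, $\ell=\ell_j$, $\kappa=\kappa_j$, and $\kappa'=\kappa_{j+1}>0$. Since
$\ell$ is not constant, we can choose $\eta\in(0,1/10)$ and a closed interval
$I$ of length $4\eta$ on which $\ell\le\kappa-6\eta$. Let
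$K=\lceil6/\eta\rceil+2$ and $M=5(K+2)$.

\textbf{The event.} Define a path $\zeta:[0,5]\to\mathbb{R}^d$ as follows. Let
$\zeta_j(t)=t\wedge1$ and $\zeta_{j+2}(t)=-Mt$. Let $\zeta_{j+1}$ equal $0$ at
time zero, $2+\kappa-\eta$ on $[1,2]$, and $2+\kappa+\eta$ on $[3,5]$, with
linear interpolation. The other coordinates are zero.

For $\eps>0$, consider the event that on $[0,5]$ every coordinate of
$\hat\xi-\zeta$, and every scaled error in Lemma \ref{l.batch}, is smaller
than $\eps$ in absolute value. Since $\xi^*$ is nondegenerate, the probability
of this event is bounded away from zero for large $r$. We work on this event,
taking $\eps$ small and then $r$ large. Constants in $O(\eps)$ depend only on
$d$.

By \eqref{e.apriori}, $\hat Y_{j-1}$ and $\hat L_{j-1}$ are $O(\eps)$. Lemma
\ref{l.reflection} then gives $\hat Y_j=O(\eps)$, $\hat N_j=\zeta_j+O(\eps)$,
and $|\hat L_j|\le\zeta_j+O(\eps)$. As $\zeta_j\le\zeta_{j+1}$, it also gives
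$\hat Y_{j+1}=O(\eps)$, $\hat N_{j+1}=\zeta_{j+1}-\hat L_j+O(\eps)$, and
\begin{equation}\label{e.idle}
\hat Y_{j+2}(t)=\sup_{s\le t}\bigl(\hat L_{j+1}(s)+Ms\bigr)+O(\eps).
\end{equation}
In particular $\hat B_{j+1}$ and $|\hat L_{j+1}|$ are at most $5$. On $[1,5]$,
stations $j$ and $j+1$ are busy and $\hat B_j=1+O(\eps)$.

\textbf{The recursion.} Number the batches of station $j+1$ that start at
scaled times $t_k\in[1,4]$, and let $y_k=\Theta_j(r^2t_k)-2k$. By Lemma
\ref{l.batch},
\begin{equation}\label{e.length}
\hat B_{j+1}(t_k)=\zeta_{j+1}(t_k)-\ell(y_k)+O(\eps)=2+y_{k+1}-y_k+O(\eps).
\end{equation}
Thus $y_{k+1}=H(y_k)+\alpha_k$, where
$|\alpha_k-\zeta_{j+1}(t_k)+2|\le\eta/2$. In particular
$|\alpha_k-\kappa|\le3\eta/2$. Call batch $k$ \emph{long} if
$\ell(y_k)\le\kappa-2\eta$, and call it a \emph{slip} if
$y_{k+1}-y_k\ge4\eta$. Every slip is long. We make three observations.

First, if batch $k$ is long, then $y_n\ge y_k+\eta/2$ for all $n>k$. Indeed
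$y_n\ge y_k$ implies $y_{n+1}\ge H(y_k)+\kappa-3\eta/2\ge y_k+\eta/2$.

Second, while $t_k\le2$ we have $\alpha_k\le\kappa$. If $y$ maximizes $\ell$
and $y_k\le y$, then $y_{k+1}\le H(y)+\kappa=y$. Every unit interval contains
a maximizer, so at most $2/\eta+1$ long batches start in $[1,2]$.

Third, if $y_n\ge y_k+2$ with $n>k$, then one of the batches $k,\ldots,n-1$ is
a slip. For the sequence crosses an integer translate of $I$. It either jumps
over this interval, or lands in it and then moves by at least
$6\eta-3\eta/2$.

During $[3,4]$, every batch increases $y_k$ by at least $\eta/2$. So there is
a first slip $k^*$ that starts after time 2. By the first and third
observations, at most $4/\eta+1$ long batches start in $(2,t_{k^*}]$.
Altogether, at most $K$ long batches start in $[1,t_{k^*}]$.

\textbf{Starvation.} It follows that $[1,2]$ contains an interval
$[s_0-1/(K+2),s_0]$ that is covered by numbered batches, none of them long.
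Let $s_1<\cdots<s_n=t_{k^*}$ be the start times of the subsequent long batches
up to $k^*$, so that $n\le K$. Let $h_i$ be the supremum of $\hat L_{j+1}$
during the $i$th of these, and let $h_0=\kappa'(2+3\eta)$.

By \eqref{e.length} and Lemma \ref{l.batch}, $\hat L_{j+1}\le h_0+O(\eps)$
during a batch that is not long, whereas
$h_n\ge\kappa'(2+4\eta)-O(\eps)\ge h_0+\kappa'\eta/2$. So for some $i\ge1$,
\[ h_i\ge\max(h_0,\ldots,h_{i-1})+\kappa'\eta/(2K). \]
By the choice of $M$, times before $s_0-1/(K+2)$ contribute at most $Ms_0$ to
the supremum in \eqref{e.idle}. Therefore
\begin{align*}
\hat Y_{j+2}(s_i)&\le Ms_i+\max(h_0,\ldots,h_{i-1})+O(\eps),\\
\hat Y_{j+2}(s_i+5/r)&\ge Ms_i+h_i-O(\eps).
\end{align*}
This proves the first assertion with $c=\kappa'\eta/(4K)$. By Lemma
\ref{l.batch}, $\hat Y_{j+2}-\sum_{i\le j+2}(\hat X_i-\hat\xi_i)\Rightarrow0$.
If a subsequence of $\{\hat X\}$ had a continuous limit, the increments of
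$\hat Y_{j+2}$ over times $5/r$ would tend to zero uniformly in probability
along it. This contradicts the first assertion.\done

\section{Orbits of the fluid model}\label{s.orbits}

For the rest of the article we assume (H), and write $H=H_1$ and
$\ell=\ell_1$. We use the following standard facts \cite[Chapter 11]{KH}. The
function $\varrho$ is continuous and nondecreasing. It is less than, equal to,
or greater than $p/q$ according as
\[ \varphi_\omega(x)=f_\omega^q(x)-x-p \]
is negative everywhere, has a zero, or is positive everywhere. In the middle
case the periodic points are the zeros of $\varphi_\omega$, and each periodic
orbit has $q$ points modulo one. Note also that the sign of $\varphi_\omega$
is constant along orbits of $f_\omega$. We now prove Proposition
\ref{p.circle}.

\textbf{Locking intervals.} Let $a$ be the unique solution of $f_a^q(0)=p$.
Then $\varphi_a$ vanishes on the orbit of $\mathbb{Z}$. Between consecutive
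points of this orbit it is strictly convex, and hence negative. So
$\varrho^{-1}(p/q)=[a,b]$ with $b>a$. Since $\varrho^{-1}(0)=[0,\kappa_1]$, we
have $a>\kappa_1$ when $p/q>0$.

\textbf{Periodic orbits.} Let $a<\omega<b$. Call $x$ a corner if
$f_\omega^i(x)\in\mathbb{Z}$ for some $0\le i<q$. There are at most $q$
corners modulo one. Since $\varphi_\omega(0)>0$, the function $\varphi_\omega$
is positive at every corner. On each gap between corners it is continuously
differentiable and strictly convex, so the gap contains at most one component
of $\{\varphi_\omega<0\}$. There is such a component because $\omega<b$. Its
endpoints are periodic, so it has $q$ distinct images modulo one. Hence every
gap contains exactly one component, and no zeros other than its two endpoints.

The left endpoints form an orbit $\cA(\omega)$, on which $\varphi_\omega'<0$.
The right endpoints form an orbit $\cR(\omega)$, on which
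$\varphi_\omega'>0$. The implicit function theorem gives continuity in
$\omega$. Under the increasing map $f_\omega^q-p$, points outside
$\cR(\omega)$ converge monotonically to $\cA(\omega)$. This proves (b).

For small $x>0$ we have $\varphi_a(x)<0$. Hence
$\varphi_\omega(x)<0<\varphi_\omega(0)$ for $\omega$ slightly above $a$, and
$\cA(\omega)$ meets $(0,x)$. So $m(a+)=0$. As $\omega\uparrow b$, every limit
point of $\cA(\omega)$ is a zero of $\varphi_b$. It is not an integer, because
$\varphi_b(0)>0$. This proves (c).

\textbf{Full measure.} The remaining assertion of (a) rests on the following
estimate.

\begin{lem}\label{l.width}
There is $\eps>0$, depending only on $H$, such that if
$\varrho^{-1}(p/q)=[a,b]$ and $\omega>a+(b-a)/\eps$, then
$\varrho(\omega)\ge p/q+1/q^2$.
\end{lem}

\textbf{Proof.} Let $y<y'$ be consecutive points of the orbit of $\mathbb{Z}$
under $f_a$. The intervals $J_i=f_a^i([y,y'])$, $0\le i<q$, tile the circle,
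and $H$ is convex on each. Let $u_i=f_a^i((y+y')/2)$. We first show that
\begin{equation}\label{e.midpoint}
u_q-u_0-p\le-c\,|J_0|,
\end{equation}
where $c>0$ depends only on $H$. For $J_i=[l,l']$, put
\[ e_i=\frac{H(l)+H(l')-2H((l+l')/2)}{H(l')-H(l)}\in[0,1). \]
By convexity, $f_a$ sends a point at relative position $s\le1/2$ in $J_i$ to
relative position at most $(1-e_i)s$ in $J_{i+1}$. So it suffices to bound
$\sum_{i<q}e_i$ away from zero.

Fix a compact interval $J\subset(0,1)$ on which $H''\ge c'>0$, and reduce the
$J_i$ modulo one. The numerator of $e_i$ is at least $c'|J_i\cap J|^2/4$. If
$|J_i\cap J|\ge|J|/3$ for some $i$, then $e_i\ge c'|J|^2/36$. Otherwise the
$J_i$ contained in $J$ have total length at least $|J|/3$, and each satisfies
$e_i\ge c'|J_i|/(4\max_JH')$. This proves \eqref{e.midpoint}.

Let $\eps=c/(1+c)$, let $\omega$ be as in the statement, and put
$z_i=f_\omega^i(y)\ge f_a^i(y)$. Suppose that $z_i\in J_i$ for all $i\le q$.
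Let $x_i=\eps z_i+(1-\eps)u_i$ and $\omega'=a+\eps(\omega-a)>b$. Convexity
gives $x_{i+1}\ge f_{\omega'}(x_i)$, and so
\[ \varphi_{\omega'}(x_0)\le x_q-x_0-p\le\bigl(\eps-(1-\eps)c\bigr)|J_0|=0. \]
This contradicts $\omega'>b$. Therefore $z_i>f_a^i(y')$ for some $i\le q$, and
by monotonicity $f_\omega^q(y)\ge y'+p$. This holds for every consecutive pair
$y<y'$. Applying it $q$ times gives $f_\omega^{q^2}(0)\ge pq+1$.\done

If $\varrho(\omega)$ is irrational, its continued fraction provides infinitely
many $p/q$ with $p/q<\varrho(\omega)<p/q+1/q^2$. By Lemma \ref{l.width},
$\omega$ lies in each of the corresponding intervals $[a,a+(b-a)/\eps]$. For
$p/q$ in a bounded set, these intervals have finite total length, since the
locking intervals are disjoint. The Borel--Cantelli lemma shows that such
$\omega$ form a null set. This completes the proof of Proposition
\ref{p.circle}.\done

We record one consequence for later use.

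\begin{lem}\label{l.intervals}
Let $\Gamma\subset[\kappa_1,\infty)$ be a nondegenerate interval containing a
point $\omega\notin\cO$. Then either $\inf_{\Gamma\cap\cO}m=0$, or
$\omega=\max\Gamma$ is the right endpoint of a locking interval.
\end{lem}

\textbf{Proof.} If $\varrho$ is not constant on $\Gamma$, then $\Gamma$
contains a whole locking interval, and the infimum is zero by Proposition
\ref{p.circle}(c). Otherwise, since $\Gamma$ meets $\cO$, it lies in one
locking interval $[a,b]$, and $\omega\in\{a,b\}$. If $\omega=a$ the infimum is
again zero.\done

\section{Collapse onto the attracting orbit}\label{s.collapse}

Let $\tau_k$ be the batch start times of station 2, and put
$t_k=\tau_k/r^2$ and $x_k=\Theta_1(\tau_k)$. The sequence $(x_k)$ follows the
circle map up to small errors. This alone does not prevent it from staying near
the repelling orbit, where the batch lengths are different. We rule that out
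by showing that the starting times which stay there fill a window much
narrower than the random fluctuation of a single batch.

\begin{lem}\label{l.escape}
For each $\omega_0\in\cO$ there is $\delta_0>0$ with the following property.
For all $0<s<u$ and $\eps>0$, the probability tends to zero that both
\begin{itemize}
\item[\rm(a)] $\hat B_1$ and $\hat B_2$ take values in $[\eps,1/\eps]$
throughout $[s,u]$, and
\item[\rm(b)] $\dist(x_k,\cR(\omega_0))<\delta_0$ and
$|x_{k+1}-f_{\omega_0}(x_k)|<\delta_0$ whenever $t_k\in[s,u]$.
\end{itemize}
\end{lem}

\textbf{Proof.} Write $f=f_{\omega_0}$, $\cR=\cR(\omega_0)$, and
$\varrho(\omega_0)=p/q$. For $y\in\cR$, let $h(y)$ be the minimum of $H'$ on
$[y-2\delta_0,y+2\delta_0]$. Choose $\delta_0<1$ so small that these intervals
are disjoint, avoid $\mathbb{Z}$, and satisfy
\begin{equation}\label{e.multiplier}
(1-\delta_0)^q\prod_{i<q}h(f^i(y))>1.
\end{equation}
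By uniform continuity of $f$, we may also require that under (b), the point of
$\cR$ nearest to $x_{k+1}$ is the image of the point nearest to $x_k$,
whenever $t_k,t_{k+1}\in[s,u]$.

\emph{Step 1: departures over short intervals.} We claim that with probability
tending to one,
\begin{equation}\label{e.expansion}
D_1(t')-D_1(t)\ge(1-\delta_0/2)\,h(y)\,(t'-t)
\end{equation}
for all $y\in\cR$ and all $t+r^{1/3}\le t'\le r^2u$ such that
$\Theta_1(t)$ and $\Theta_1(t')$ are within $\delta_0$ of $y$ and
$\eps r\le B_1(t)\le r/\eps$.

Such times belong to one batch, say of jobs $n+1,\ldots,n+k$. Let $x<x'$ be
the attained services at $t$ and $t'$. By \eqref{e.size}, we may assume that
$\eps r/2\le k\le2r/\eps$, and that $F_1(x)$ and $F_1(x')$ are within
$2\delta_0$ of $y$ modulo one. So $x$ and $x'$ lie in a fixed compact set on
which $G_1'$ and $1-G_1$ are continuous and positive. By Lemma \ref{l.lln},
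\[ c_1(t'-t)=\int_x^{x'}\sum_{i=n+1}^{n+k}1_{\{v_{1,i}>z\}}\,dz
=(1+o(1))\,k\,(F_1(x')-F_1(x)). \]
In particular $x'-x$ is at least of order $r^{-2/3}$.

Divide the compact set into cells of length of order $r^{-3/4}$. For fixed $n$
and $k$, the number of the $k$ service times in a given cell is binomial with
mean at least of order $r^{1/4}$. Apply Chernoff's bound and a union bound
over cells, $k$, and $n\le r^3$. With probability tending to one, every such
count is at least $1-r^{-1/16}$ times its mean. The cells inside $(x,x']$
carry a fraction $1-o(1)$ of its $\nu_1$-mass, so
\[ D_1(t')-D_1(t)\ge(1-o(1))\,k\,(G_1(x')-G_1(x)). \]
Since $G_1=H\circ F_1$, the last two displays give \eqref{e.expansion}.

\emph{Step 2: isolating one batch.} Renumber the batches of station 2 so that
$\tau_0$ is the first start time at or after $r^2s$. This batch consists of
jobs $n_0+1,\ldots,n_1$, where $n_1=D_1(\tau_0)$. Let
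$\Sigma=V_2(n_1)-V_2(n_0)$ be its work. Let $\mathscr{G}_n$ be generated by
$E(\cdot)$, all service times at station 1, and $v_{2,1},\ldots,v_{2,n}$.

Given the input to station 2, the start time and membership of a batch depend
only on service times in earlier batches. So $n_0$ is a stopping time for
$(\mathscr{G}_n)$, and $\tau_0$ and $n_1$ are $\mathscr{G}_{n_0}$-measurable.
Let $\mathscr{F}$ be generated by $\mathscr{G}_{n_0}$ and the sequence
$(v_{2,n_1+i})_{i\ge1}$. This sequence is independent and identically
distributed with law $\nu_2$. Conditionally on $\mathscr{F}$, the variable
$\Sigma$ is a sum of $n_1-n_0$ independent variables with law $\nu_2$.

Let $\Omega^r\in\mathscr{F}$ be the event that the claim of Step 1 holds, that
$E(r^2u)\le r^3$, and that any $n\ge r^{1/4}$ consecutive terms among the
first $r^3$ of $(v_{2,n_1+i})$ have sum at least $(1-\delta_0/2)c_2n$. Lower
deviations of sums of nonnegative variables are exponentially unlikely, so
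$P(\Omega^r)\to1$.

\emph{Step 3: a narrow window.} For $z\ge\tau_0$, define the
$\mathscr{F}$-measurable functions
\[ \psi_1(z)=z,\qquad
\psi_{k+1}(z)=z+\bigl(V_2(D_1(\psi_k(z)))-V_2(n_1)\bigr)/c_2. \]
As long as station 2 stays busy, $\tau_k=\psi_k(\tau_0+\Sigma/c_2)$. Let $y$
be a point of $\cR$ nearest to $x_0$. Let $\mathcal{Z}$ be the set of
$z\ge\tau_0$ such that, for all $1\le k\le\sqrt r$,
\[ \psi_k(z)\le r^2u,\qquad\eps r\le B_1(\psi_k(z))\le r/\eps,\qquad
|\Theta_1(\psi_k(z))-f^k(y)|<\delta_0. \]
If (a) and (b) hold and $r$ is large, then $\tau_0+\Sigma/c_2\in\mathcal{Z}$.

On $\Omega^r$, suppose that $z,z'\in\mathcal{Z}$ with $z'-z\ge r^{1/3}$, and
let $\Delta_k=\psi_k(z')-\psi_k(z)$. By induction, \eqref{e.expansion} applies
at each step and gives
\[ \Delta_{k+1}\ge r^{1/3}+(1-\delta_0)\,h(f^k(y))\,\Delta_k,
\qquad1\le k\le\sqrt r. \]
By \eqref{e.multiplier}, $\Delta_k$ grows geometrically. But $\psi_k(z)$ and
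$\psi_k(z')$ lie in the same batch of station 1, so $\Delta_k\le r/\eps$ for
$k\le\sqrt r$. This is impossible for large $r$. Hence $\mathcal{Z}$ has
diameter at most $r^{1/3}$ on $\Omega^r$.

Finally, by \eqref{e.size}, condition (a) implies $n_1-n_0\ge\eps r/2$ outside
an event of vanishing probability. Conditioning on $\mathscr{F}$, we find that
the probability of (a) and (b) is at most
\[ o(1)+\sup_{n\ge\eps r/2}\;\sup_x\,P\bigl(x\le V_2(n)\le x+2r^{1/3}\bigr). \]
Since $\varsigma_2>0$, this tends to zero by the central limit theorem.\done

Associate with each $\omega_0\in\cO$ an open neighborhood in $\cO$ on which
$|\omega-\omega_0|<\delta_0/2$ and $\cR(\omega)$ is within $\delta_0/2$ of
$\cR(\omega_0)$. Countably many of these neighborhoods cover $\cO$. We return
to the pathwise setting. For these $\omega_0$ and all rational $s,u,\eps$, we
assume that the event in Lemma \ref{l.escape} occurs for only finitely many
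$r$.

By Section \ref{s.brownian}, $\hat B_1\to X_1^*$ and $\hat X_2\to X_2^*$. So
Lemma \ref{l.batch} gives, uniformly on compact intervals,
\begin{equation}\label{e.second}
\begin{aligned}
\hat N_2(t)&=X_2^*(t)-X_1^*(t)\,\ell(\Theta_1(r^2t))+o(1),\\
\hat B_2(t_k)&=X_2^*(t_k)-X_1^*(t_k)\,\ell(x_k)+o(1).
\end{aligned}
\end{equation}
On a compact interval where $X_1^*>0$ and $\omega(\cdot)>\kappa_1$, both
stations are therefore busy for large $r$, and $\hat B_1$ and $\hat B_2$ are
bounded away from zero and infinity. Since $\Theta_1$ has slope $1/B_1$,
uniformly on such an interval,
\begin{equation}\label{e.pseudo}
x_{k+1}=f_{\omega(t_k)}(x_k)+o(1).
\end{equation}

\begin{prop}\label{p.collapse}
Almost surely, for every locked time $t$ and every $\delta>0$, there is a
neighborhood $U$ of $t$ with the following property. For all large $r$, there
is an orbit $y_{k+1}=f_{\omega(t)}(y_k)$ in $\cA(\omega(t))$ such that
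$|x_k-y_k|<\delta$ whenever $t_k\in U$.
\end{prop}

\textbf{Proof.} Write $f$, $\cA$, and $\cR$ for the map and orbits at
$\omega(t)$. Choose $\omega_0$ in the countable family whose neighborhood
contains $\omega(t)$. We may assume that $\delta<\delta_0/2$ and
$2\delta<\dist(\cA,\cR)$. By Proposition \ref{p.circle}(b) and monotonicity,
there is $n_*$ such that $\dist(f^n(x),\cA)<\delta/2$ whenever $n\ge n_*$ and
$\dist(x,\cR)\ge\delta$. Choose $\eta<\delta$ such that every sequence with
$|x_{k+1}-f(x_k)|<\eta$ stays, for $2n_*$ steps, within $\delta/2$ of the true
orbit of its starting point.

By \eqref{e.pseudo} and continuity of $\omega(\cdot)$, there are rationals
$s,u,u'$ with $s<u<t<u'$ such that, for large $r$, we have
$|x_{k+1}-f(x_k)|<\eta$ for all $t_k\in[s,u']$. We can also arrange that (a)
of Lemma \ref{l.escape} holds with some rational $\eps$. The second inequality
in (b) holds as well, so the first must fail for some $t_k\in[s,u]$. For this
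$k$ we have $\dist(x_k,\cR)\ge\delta$.

It follows that $\dist(x_n,\cA)<\delta$ for $k+n_*\le n\le k+2n_*$. In
particular $\dist(x_{k+n_*},\cR)\ge\delta$, and the argument can be repeated
from there. So $\dist(x_n,\cA)<\delta$ for all $n\ge k+n_*$ with $t_n\le u'$.
Since $t_{k+n_*}\le u+O(1/r)$, this covers a fixed neighborhood of $t$. If
$\delta$ is small, uniform continuity of $f$ shows that the points of $\cA$
nearest to the $x_n$ form an orbit.\done

\section{Convergence to the limit}\label{s.convergence}

We remain in the pathwise setting of Section \ref{s.collapse}. We need some
properties of the ratio $\omega(\cdot)$ on the set $\{X_1^*>0\}$.

\begin{lem}\label{l.paths}
Almost surely, Lebesgue almost every time is locked, $\omega(\cdot)$ is
constant on no interval, and no local maximum value of $\omega(\cdot)$ is the
right endpoint of a locking interval. Each fixed $t>0$ is almost surely
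locked.
\end{lem}

\textbf{Proof.} The reflected Brownian motion $X_1^*$ spends zero time at
zero. On $\{X_1^*>\eps\}$, the ratio agrees with the continuous semimartingale
$X_2^*/(X_1^*\vee\eps)$. Its quadratic variation has positive density there,
because $\xi^*$ is nondegenerate. By the occupation times formula, it spends
zero time in any Lebesgue null set. Proposition \ref{p.circle}(a) now gives
the first two assertions.

Fix a right endpoint $b$ and a rational $s$, and let $\tau$ be the first time
from $s$ on at which $X_2^*=bX_1^*$. If $\tau<\infty$ and $X_1^*(\tau)>0$,
then $Y_1^*$ and $Y_2^*$ are constant just after $\tau$, since $b>\kappa_1$.
By the strong Markov property of $\xi^*$, the process $X_2^*-bX_1^*$ takes
positive values immediately after $\tau$. A local maximum with value $b$ would
contradict this for some rational $s$. There are countably many pairs $(b,s)$,
so the third assertion follows.

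Suppose that $\xi^*$ has no drift. By Brownian scaling, the probability that
$t$ is locked is the same for all $t>0$, and by Fubini's theorem it equals
one. A drift changes the law of $\xi^*$ on $[0,t]$ to an equivalent one.\done

\subsection{The first two stations}

We prove Theorem \ref{t.locking}. Let $t$ be a locked time, let
$w=(X_1^*(t),X_2^*(t))$, and let $\varrho(\omega(t))=p/q$. By Proposition
\ref{p.collapse}, $x_{k+n}-x_k-np/q$ is bounded while $t_k$ and $t_{k+n}$ stay
near $t$. So $C_1^r=(p/q)C_2^r+O(1)$, and $C_2^r\to\infty$. This gives the
convergence in (i).

For any $\omega_0\in\cO$, the driving path $s\mapsto(s,\omega_0s)$ is left
unchanged by the first two equations of \eqref{e.limit}. These equations
define a continuous map on paths, and $(\xi_1^*,\xi_2^*)$ has full support. So
$\omega(t)$ is near $\omega_0$ with positive probability, which completes (i).

For (ii), write $\Xi^r=(\hat\sigma_1,\hat\mu_1,\hat\sigma_2,\hat\mu_2)$.
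Suppose that along a bounded sequence of scaled times, $\hat B_j$, $\theta_j$,
and $\hat W_j$ converge, the first to a positive limit and the second to a
limit in $(0,1)$. By \eqref{e.size}, the attained service converges to
$F_j^{-1}$ of the limiting fraction. The waiting jobs have consecutive indices
and total work $W_j-(1-\theta_j)c_jB_j$. Lemma \ref{l.lln} therefore shows
that $(\hat\sigma_j,\hat\mu_j)$ converges in $\mathcal{M}_1^2$ to the pair
given by \eqref{e.state}.

Combine this with \eqref{e.second} and Proposition \ref{p.collapse}. At the
locked time $t$, every subsequence has a further subsequence along which, for
some $z\in[0,p]$,
\[ \Xi^r(t+w_1x/r)\to\Phi_w(z+x) \]
for all $x\ge0$ outside a discrete set. Since $\Phi_w$ has period $p$, it
follows that for every $K>0$,
\[ \limsup_{r\to\infty}\Bigl|\frac rK\int_t^{t+K/r}g(\Xi^r(s))\,ds
-\langle g,\pi_w\rangle\Bigr|\le2\|g\|_\infty\Bigl(1\wedge\frac{pw_1}{K}\Bigr).
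\]
This holds for almost every $t$, by Lemma \ref{l.paths}. Replacing
$g(\Xi^r)$ by its moving average changes its integral over any interval by at
most $2K\|g\|_\infty/r$. Now integrate the display over a compact interval.
Let $r\to\infty$ using Fatou's lemma, and then $K\to\infty$ using dominated
convergence. This proves (ii).\done

\subsection{The third station}

We prove Theorem \ref{t.jumps}. Write
$\Lambda^*(t)=\Lambda(X_1^*(t),X_2^*(t))$.

\textbf{The envelope.} We show that $\hat B_2$ has envelope $\Lambda^*$. Let
$t^r\to t$. At an idle time $\hat B_2(t^r)=0$. Otherwise, by \eqref{e.second},
\[ \hat B_2(t^r)=X_2^*(t)-X_1^*(t)\,\ell(x_k)+o(1), \]
where $k$ is the index of the active batch. If $t$ is not locked, then
$\Lambda^*(t)=X_2^*(t)$, and (E1) follows from $\ell\ge0$. If $t$ is locked,
Proposition \ref{p.collapse} gives $\liminf_r\ell(x_k)\ge m(\omega(t))$, and
(E1) follows again.

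At a locked time, (E2) follows from Proposition \ref{p.collapse}, since any
$q$ consecutive points of an orbit in $\cA(\omega(t))$ include one that
minimizes $\ell$ over $\cA(\omega(t))$. If $X_1^*(t)=0$, then \eqref{e.second}
gives $\hat B_2(t)\to X_2^*(t)=\Lambda^*(t)$. In the remaining case,
$X_1^*(t)>0$ and $\omega(t)\notin\cO$. Apply Lemma \ref{l.intervals} to the
range of $\omega(\cdot)$ over a small neighborhood of $t$. By Lemma
\ref{l.paths}, this range is nondegenerate and the second alternative cannot
occur. So there are locked times $s_n\to t$ with $m(\omega(s_n))\to0$, that is,
with $\Lambda^*(s_n)\to\Lambda^*(t)$. Thus (E2) at the times $s_n$ implies
(E2) at $t$.

\textbf{Convergence.} By Lemma \ref{l.envelope}, $\hat Y_3\to Y_3^*$ at zero
and at all continuity points. For nondecreasing functions this is $M_1$
convergence, and $M_1$ convergence is preserved by adding functions that
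converge uniformly to a continuous limit \cite[Chapter 12]{Whitt}. So
$\hat X_3\to X_3^*$ in $M_1$, by Lemma \ref{l.batch}.

For a finite stopping time $\tau$, \eqref{e.limit} expresses
$X^*(\tau+\cdot)$ as a fixed function of $X^*(\tau)$ and
$\xi^*(\tau+\cdot)-\xi^*(\tau)$. This gives the strong Markov property.

\textbf{Jumps.} The jumps of $X_3^*$ are those of $Y_3^*$, so they are upward.
A jump at $t$ requires $\Lambda^*(t)>\limsup_{s\uparrow t}\Lambda^*(s)$. Since
$\Lambda^*$ is continuous at locked times and at zeros of $X_1^*$, we must
have $X_1^*(t)>0$ and $\omega(t)\notin\cO$. Moreover, for small $\eps$, the
first alternative of Lemma \ref{l.intervals} fails for
$\Gamma=\omega([t-\eps,t])$. So $\omega(t)$ is the right endpoint of a locking
interval.

It remains to show that jumps occur. Suppose first that all $\gamma_j=0$. The
index 1 is resonant, and $M_1$ convergence to a continuous limit is uniform on
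compact intervals. So by Theorem \ref{t.dichotomy}(ii), $X_3^*$ has a jump
with positive probability. Since $\Lambda$ is homogeneous, $X^*$ has Brownian
scaling. The probability of a jump in $(0,\eps)$ is therefore the same
positive number for every $\eps$. Hence jumps accumulate at time zero with
positive probability, and by Blumenthal's zero-one law they do so almost
surely. For general $\gamma_j$, the law of $\xi^*$ on $[0,1]$ is equivalent to
the driftless one, so the same conclusion holds.\done

\end{document}
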